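\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}
\def\vv{\mathbf{v}}\def\w{\mathbf{w}}\def\cc{\mathbf{c}}
\def\X{\mathcal{X}}\def\Y{\mathcal{Y}}\def\Z{\mathcal{Z}}
\def\F{\mathcal{F}}\def\C{\mathcal{C}}\def\G{\mathcal{G}}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\gcc{\texttt{GCC}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\gap}{gap}

\begin{document}
\title{The Optimal Loss of General Coded Computing for Every Batch: The Probabilistic Straggler Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
General Coded Computing (\gcc{}) approximates a smooth function on a batch of $K$ inputs using $N$ unreliable workers. When each worker straggles independently with probability $p$, Moradi, Tahmasebi, and Maddah-Ali bound the expected mean-squared error by $\mathcal{O}(\log_{1/p}^3(N)N^{-3})$. They leave open the optimal rate, the optimal design points, and other smoothness classes.

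We characterize the smallest loss attainable by any encoder and decoder, separately for every batch. The answer is the value $W(\Lambda)$ of an explicit convex program that depends only on the distances between the inputs, the smoothness order $s$, and $\Lambda=N\ln(1/p)$. For every $s>0$, the optimal loss equals $W(\Lambda)$ up to factors that do not depend on the batch, $K$, or $N$. These factors must in general depend on the input dimension. For $s\le2$, which includes the smoothness assumed in \gcc{}, we also prove that in every dimension the optimal loss lies between $W(\Lambda+\mathcal{O}(K))$ and $W(\Lambda-\mathcal{O}(K\log 2K))$. Thus the number of workers per input needed for any target loss is determined up to an additive $\mathcal{O}(\log 2K)$. For a fixed batch of distinct inputs, the optimal rate is $\Theta(p^{N/K})$. On clustered batches, our codes are exponentially better than every form of replication. The characterization extends to unequal straggling probabilities.
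\end{abstract}

\section{Introduction}

In a master-worker system, some workers, called \emph{stragglers}, miss their deadline. Coded computing protects against them by having the workers process redundant, coded inputs. Algebraic schemes such as Lagrange Coded Computing~\cite{lcc} recover polynomial computations exactly once enough workers respond. For general functions, the goal is instead a small approximation error.

The work in~\cite{bacc} pursues this goal with rational interpolation. Moradi, Tahmasebi, and Maddah-Ali~\cite{gcc}, extending~\cite{letcc,prob}, derive spline encoders and decoders from an end-to-end loss and call the framework General Coded Computing (\gcc{}). For functions with bounded gradient and Hessian, they prove the bound $\mathcal{O}(S^3/N^3)$ with at most $S$ stragglers among $N$ workers. For independent stragglers, they prove the bound $\mathcal{O}(\log_{1/p}^3(N)/N^3)$~\cite[Theorem~6 and Corollary~2]{gcc}. Polynomial error bounds for B-spline decoding appear in~\cite{bscc}. Experiments in~\cite{manifold} show that adapting the encoder to the geometry of the batch reduces the loss.

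These works analyze particular schemes. They do not say how small the loss can be for a given batch, or which features of the batch determine it. We answer both questions for independent stragglers. Suppose worker $n$ straggles with probability $p_n$, and put $\Lambda=\sum_n\ln(1/p_n)$. For inputs $\x_1,\dots,\x_K\in\R^d$ and smoothness order $s$, the governing quantity is
\begin{equation}\label{eq:introW}
W(\Lambda)=\min_{\substack{\xi_1,\dots,\xi_K\ge0\\ \xi_1+\dots+\xi_K=\Lambda}}\ \frac1K\sum_{k=1}^K\int_0^1 2s\,t^{2s-1}\exp\Big(-\sum_{l:\,\|\x_l-\x_k\|\le t}\xi_l\Big)\,dt .
\end{equation}
The setting of~\cite{gcc} is $s=2$ and $p_n=p$. Our contributions are the following.
\begin{itemize}
\item \textbf{The optimal loss for every batch:} The minimax loss over all schemes, including nonlinear and randomized ones, is $\Theta(W(\Lambda))$ (Theorem~\ref{th:one}). The constants depend only on $d$, $s$, and a lower bound on the $p_n$. Both bounds use exactly the same workers. This matters because $W$ can decay exponentially in $N$.
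\item \textbf{A dimension-free characterization:} For $s\le2$, the minimax loss lies between $W(\Lambda+\mathcal{O}(K))$ and $W(\Lambda-\mathcal{O}(K\log2K))$, with no dependence on $d$ (Theorem~\ref{th:two}). A shift of order $K$ is unavoidable (Proposition~\ref{prop:simplex}).
\item \textbf{Explicit convergence rates:} The optimal rate is $p^{N/K}$ for a fixed batch of distinct inputs, and $\min\{K,N\}^{-2s/d}p^{N/K}$ for the hardest batch in the unit ball. Keeping the interpolating encoder of~\cite{gcc}, the factor $\log^3(N)/N^3$ can be replaced by $\min\{K,N\}^{-4}p^{N/K}$ for all $K$, $N$, and $d$ (Theorem~\ref{th:curve}).
\end{itemize}
The upper bound $\mathcal{O}(p^{N/K})$ alone follows from plain replication. What is new is the converse, together with codes that match it uniformly over batches. Replication cannot do this: on some batches its loss is about the square root of the optimum.

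Outside coded computing, the closest result we know is due to Krieg and Sonnleitner~\cite{ks}; see also~\cite{kns}. They characterize the error of a sampling set on a convex domain, under Lebesgue measure, by a norm of the distance to that set. Here the error is measured on an arbitrary finite set, samples are erased, and no constant fraction of the samples may be wasted. The objective in~\eqref{eq:introW} is a fractional version of clustering with faulty centers~\cite{faulty}. We round it by greedy ball growing, an idea from proportional clustering~\cite{chen,aziz}. Our converse builds on Bakhvalov's method of bumps with random signs; see~\cite{novak}.

Section~\ref{sec:form} states the problem, and Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:prob} contains the codes and main results. Section~\ref{sec:wc} draws a consequence for worst-case stragglers. The results are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} lists open questions. The auxiliary lemmas are proved in the Appendix.

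\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a multilinear form. The closed ball with center $\x$ and radius $t$ is $B(\x,t)$, and $\dist(\cdot,\emptyset)=\infty$. The unit point mass at $\x$ is $\delta_\x$. The positive constants $c_s,C_s$ depend only on $s$ and may change from line to line.

\section{Problem Formulation}\label{sec:form}

A master holds $\x_1,\dots,\x_K\in\R^d$ and wants the values of $f:\R^d\to\R^m$ at these points. Let $\X$ be the set of distinct inputs. A \emph{scheme} has three stages.
\begin{enumerate}
\item \emph{Encoding:} The master chooses coded inputs $\widetilde\x_1,\dots,\widetilde\x_N\in\R^d$, possibly using a random seed $\omega$.
\item \emph{Computation:} Worker $n$ evaluates $f(\widetilde\x_n)$. It straggles with probability $p_n\in[p_0,1)$, where $p_0>0$, independently of the other workers and of $\omega$. The set of non-stragglers is $\F$.
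\item \emph{Decoding:} The master outputs estimates $\widehat f(\x_k)$ that are measurable functions of $\omega$, $\F$, and $\{f(\widetilde\x_n)\}_{n\in\F}$.
\end{enumerate}
The scheme may depend on the batch and on the $p_n$, but it learns about $f$ only through the workers. For the class $\G_s$ of Definition~\ref{def:class} below, the optimal loss is
\begin{equation}\label{eq:J}
J^\star:=\inf_{\text{schemes}}\ \sup_{f\in\G_s}\ \E\Big[\frac1K\sum_{k=1}^K\|\widehat f(\x_k)-f(\x_k)\|^2\Big].
\end{equation}
We call $\lambda_n:=\ln(1/p_n)$ the \emph{weight} of worker $n$, so that $\Lambda=\sum_n\lambda_n$.

\begin{remark}
In \gcc{}, the coded inputs are values $u_{\rm enc}(\beta_n)$ of a curve in the Sobolev space $H^2((-1,1);\R^d)$ with $u_{\rm enc}(\alpha_k)\approx\x_k$. The estimates are values $u_{\rm dec}(\alpha_k)$ of a second curve. Every scheme has this form: choose all $\alpha_k,\beta_n$ distinct and interpolate by splines. The objective in~\cite{gcc} is written for one fixed $f$, but the decoder analyzed there sees only the returned values, and its bounds are uniform in $f$. Definition~\eqref{eq:J} makes this explicit, as any converse must.
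\end{remark}

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[H\"older class]\label{def:class}
Let $s>0$ and $r:=\lceil s\rceil-1$. For $g:\R^d\to\R$, let $\|g\|_{C^s}$ be the least $A$ such that, for all $\y,\z$,
\[
\|D^ig(\y)\|\le A\quad(0\le i\le r),\qquad \|D^rg(\y)-D^rg(\z)\|\le A\|\y-\z\|^{s-r}.
\]
Set $\G_s:=\{f=(f_1,\dots,f_m):\sum_j\|f_j\|_{C^s}^2\le1\}$.
\end{definition}

For $s=2$, these are the gradient and Hessian bounds of~\cite{gcc}, normalized, together with a bound on $f$ itself. Some such bound is necessary because all workers may straggle. (The proof in~\cite{gcc} treats realizations with $|\F|\ge2$.) The case $s=1$ covers bounded Lipschitz functions, such as ReLU networks with softmax outputs. The zero estimate shows that $J^\star\le1$.

Let $\|g\|_{C^s}\le1$, and let $T_\z$ be the Taylor polynomial of $g$ of degree $r$ at $\z$. Then
\begin{equation}\label{eq:taylor}
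|g(\y)-g(\z)|\le\|\y-\z\|^{\min\{s,1\}},\qquad |(g-T_\z)(\y)|\le\|\y-\z\|^s,\qquad \|\nabla(g-T_\z)(\y)\|\le\|\y-\z\|^{s-1},
\end{equation}
where the last inequality is for $s>1$.

\begin{definition}[Allocation cost]
For a finite measure $\xi$ on $\R^d$, let
\[
\phi_\xi(\x):=\int_0^12s\,t^{2s-1}e^{-\xi(B(\x,t))}\,dt,\qquad \Phi(\xi):=\frac1K\sum_{k=1}^K\phi_\xi(\x_k).
\]
For $\Lambda\ge0$, let $W(\Lambda)$ be the minimum of $\Phi$ over measures on $\X$ of mass $\Lambda$, as in~\eqref{eq:introW}. For $\Lambda<0$, set $W(\Lambda):=1$.
\end{definition}

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(i)] Let $a\ge1$ and $b\ge0$. If $\zeta(B(\x,at))\ge\xi(B(\x,t))-b$ for all $t\ge0$, then $\phi_\zeta(\x)\le a^{2s}e^b\phi_\xi(\x)$.
\item[(ii)] Let $\xi'$ be the image of $\xi$ under a nearest-point map onto $\X$. Then $\xi'(B(\x,2t))\ge\xi(B(\x,t))$ for $\x\in\X$ and $t\ge0$.
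\item[(iii)] $W$ is nonincreasing. For $\Lambda,c\ge0$, we have $e^{-\Lambda}\le W(\Lambda)\le1$ and $W(\Lambda+cK)\le e^{-c}W(\Lambda)$.
\end{enumerate}
\end{lemma}

The next lemma rounds a measure into prescribed pieces. Each ball loses at most $b$, however large its mass is.

\begin{lemma}[Rounding]\label{lem:round}
Let $\xi$ be a measure on $\X$ of mass $\Lambda$. Let $b_1,\dots,b_I\in(0,b]$ satisfy $\Lambda-b<\sum_ib_i\le\Lambda$. There are $\z_1,\dots,\z_I\in\X$ such that $\zeta:=\sum_ib_i\delta_{\z_i}$ satisfies
\[
\zeta(B(\x,2t))\ge\xi(B(\x,t))-b\qquad(\x\in\X,\ t\ge0).
\]
\end{lemma}

\section{Probabilistic Straggler Setting}\label{sec:prob}

\subsection{Code Design}
We give two codes. Both divide the workers into teams. For an integer $M\ge1$ specified below, put
\begin{equation}\label{eq:par}
\eta:=\frac1{2(r+1)},\qquad\theta:=\frac{\eta p_0}2,\qquad b:=\frac{4M}\eta\ln\frac1\theta .
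\end{equation}
Scan the workers in order, and close a team as soon as its total weight reaches $b/2$. Since $\lambda_n\le b/2$, team $i$ has weight $b_i\in[b/2,b)$. The leftover workers have total weight below $b/2$ and are ignored.

Team $i$ is given a \emph{site} $\z_i\in\X$ and a polynomial curve $\cc_i:[0,1]\to B(\mathbf0,1)$. Several teams may share a site. If the team has $n_i$ workers, its $\ell$-th worker receives
\begin{equation}\label{eq:enc}
\z_i+\delta\,\cc_i(\ell/n_i),
\end{equation}
where the step $\delta>0$ is fixed in the proofs. A team is \emph{alive} if at least one of its workers responds, and \emph{complete} if at least $M$ respond. An alive team gives an approximate function value at its site. A complete team also gives approximate derivatives.

Both decoders act separately on each component $g$ of $f$. For an alive team $i$, let $a_i$ be the value returned by its responding worker of smallest index.

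\subsubsection{\bf Code I (fixed dimension)}
Let $M:=\binom{d+r}{r}$, the dimension of the space of polynomials of degree at most $r$ on $\R^d$.

\emph{Encoder.} Take a minimizer $\xi$ for $W(\Lambda)$, and obtain the sites from Lemma~\ref{lem:round} with the team weights $b_i$. Every team uses
\[
\cc(\beta):=d^{-1/2}\big(\beta,\beta^{r+1},\beta^{(r+1)^2},\dots,\beta^{(r+1)^{d-1}}\big).
\]

\emph{Decoder.} For a complete team $j$, let $P_j$ be the polynomial of degree at most $r$ that interpolates $M$ of its results. It exists by Lemma~\ref{lem:uni} below. Given $\x\in\X$, let $i$ be an alive team with nearest site, and let $j$ be a complete team with nearest site. Put $U:=\min\{1,\|\x-\z_i\|\}$ and $V:=\min\{1,\|\x-\z_j\|\}$, with value $1$ if no such team exists. Then $U\le V$. Output
\begin{equation}\label{eq:dec1}
\widehat g(\x):=\begin{cases}0,&U=1,\\ a_i,&U<V=1,\\ a_i+P_j(\x)-P_j(\z_i),&V<1.\end{cases}
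\end{equation}

\begin{theorem}[Optimal loss for every batch]\label{th:one}
For every $s>0$, every batch, and every $N$,
\[
c_s11^{-d}\,W(\Lambda)\ \le\ J^\star\ \le\ C\,W(\Lambda),\qquad C:=20\cdot64^s\Big(\frac{4(r+1)}{p_0}\Big)^{8(r+1)\binom{d+r}r}.
\]
Code I, which is deterministic and has a linear decoder, achieves the upper bound.
\end{theorem}

\begin{remark}
The decoder takes the value and the derivatives from possibly different teams. A team fails to be alive with probability $e^{-b_i}$, but we can bound the probability that it is incomplete only by $e^{-(1-\eta)b_i}$. Relying on complete teams alone would thus lose a fraction of the exponent. The error of~\eqref{eq:dec1} is of order $UV^{s-1}$, and Lemma~\ref{lem:moment} shows that this product loses only a constant factor.
\end{remark}

\subsubsection{\bf Code II (arbitrary dimension)}
Let $1<s\le2$, so that $r=1$ and $\eta=1/4$. When $d$ is large, a small team cannot measure a whole gradient. Instead, each team measures $\mathcal{O}(\log 2K)$ directional derivatives, and nearby teams pool them.

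For $\x\in\X$ and $t\ge0$, let the \emph{cluster} $\C(\x,t)$ be the connected component of $\x$ in the graph on $\X$ that joins points at distance at most $t$. Any two clusters are disjoint or one contains the other, and
\begin{equation}\label{eq:cluster}
\X\cap B(\x,t)\subseteq\C(\x,t)\subseteq B(\x,Kt).
\end{equation}
Let $L:=\lceil\log_2K\rceil$. For $0\le j\le L$, take the largest cluster that contains $\x$ and has at most $2^j$ points. Let $E_j(\x)$ be the span of the differences of its points. The \emph{level} of a cluster $\C$ is $j=\lceil\log_2|\C|\rceil$. For this $j$, the space $E_j(\x)$ is the same for all $\x\in\C$, and we call it $E(\C)$. It contains all differences of points of $\C$, and
\begin{equation}\label{eq:dim}
\dim E(\C)\le\min\{2|\C|,K\}.
\end{equation}

\emph{Encoder.} Let $M:=20(L+1)+1$, and assume $\Lambda\ge5bK$. Take a minimizer $\xi$ for $W(\Lambda-5bK)$. Assign teams to each $\x\in\X$ until their weight reaches $\xi(\{\x\})+3b$. This uses weight at most $\Lambda-bK$, so there are enough teams. Ignore the remaining ones. For each level $j$, team $i$ draws $20$ \emph{probes} independently and uniformly from the unit sphere of $E_j(\z_i)$. The probes are zero if this space is trivial. Writing all its probes as $\vv_1,\dots,\vv_{M-1}$, the team uses $\cc_i(\beta):=M^{-1}\sum_{q=1}^{M-1}\beta^q\vv_q$.

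\emph{Decoder.} For each complete team $i$, interpolate $M$ of its results by a polynomial in $\beta$ of degree at most $M-1$. Multiply the coefficient of $\beta^q$ by $M/\delta$. This is the \emph{reading} of the probe $\vv_q$, and it estimates $\langle\nabla g(\z_i),\vv_q\rangle$.

Call a cluster $\C$ \emph{decodable} if at least $|\C|$ complete teams have their sites in it. Given $\x\in\X$, let $U$ be the least $t$ for which $\C(\x,t)$ contains the site of an alive team, say team $i$. Let $V$ be the least $t$ for which $\C(\x,t)$ is decodable. Cap both at $1$, with value $1$ if no such $t$ exists. Again $U\le V$.

If $V=1$, decode as in~\eqref{eq:dec1}. Otherwise let $\C:=\C(\x,V)$. Use the probes that belong to complete teams in $\C$ and have the level of $\C$. Choose $\widehat\w\in E(\C)$ to minimize the largest absolute difference between $\langle\widehat\w,\vv\rangle$ and the reading of $\vv$, over these probes. Output
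\[
\widehat g(\x):=a_i+\langle\widehat\w,\x-\z_i\rangle .
\]

\begin{theorem}[Dimension-free characterization]\label{th:two}
There is an absolute constant $C_0$ such that, for $0<s\le2$, every dimension $d$, every batch, and every $N$,
\[
W(\Lambda+C_sK)\ \le\ J^\star\ \le\ W\big(\Lambda-C_0K\ln(2K)\ln(2/p_0)\big).
\]
The lower bound holds for all $s>0$.
\end{theorem}

\begin{remark}
Fix $s\le2$ and $p_n=p$. For a target loss $\epsilon\in(0,1)$, let $\Lambda_\epsilon:=\min\{\Lambda:W(\Lambda)\le\epsilon\}$. By Theorem~\ref{th:two}, the least $N$ with $J^\star\le\epsilon$ satisfies
\[
\frac NK=\frac{\Lambda_\epsilon}{K\ln(1/p)}\pm\mathcal{O}(\log 2K),
\]
uniformly in $\epsilon$, the dimension, and the batch.
\end{remark}

\subsection{Computational Analysis}
The function $\Phi$ is a nonnegative combination of at most $K^2$ exponentials of linear forms. Hence~\eqref{eq:introW} is a convex program in $K$ variables. Its data come from the pairwise distances, which cost $\mathcal{O}(K^2d)$ operations. An allocation within a factor of two of the minimum increases the loss guarantee of either code by at most a factor of two. Code II also solves a linear program for each cluster it uses and each output component.

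The master therefore does more work than in the linear-time scheme of~\cite{gcc}. As in that paper, we assume exact real arithmetic. Our decoders take finite differences with a small step, and we make no claim about numerical stability.

\subsection{Asymptotic Analysis}
In this subsection, $p_n=p_0=p$ for all $n$. We first consider the regime of~\cite[Corollary~2]{gcc}, in which the batch is fixed and $N$ grows.

\begin{corollary}[Fixed batch]\label{cor:fixed}
Let the $K\ge2$ inputs be distinct. Put $\Delta_k:=\min\{1,\min_{l\ne k}\|\x_k-\x_l\|\}$ and $\bar\Delta:=(\prod_k\Delta_k)^{1/K}$. For all sufficiently large $N$,
\[
J^\star=\Theta\big(\bar\Delta^{2s}p^{N/K}\big),
\]
with constants depending only on $d,s,p$. The lower bound holds for every $N$.
\end{corollary}

\begin{corollary}[Hardest batch]\label{cor:worst}
For all $K$ and $N$, with constants depending only on $d,s,p$,
\[
\sup_{\x_1,\dots,\x_K\in B(\mathbf0,1)}J^\star=\Theta\big(\min\{K,N\}^{-2s/d}p^{N/K}\big).
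\]
\end{corollary}

For standard design points, the bound of~\cite[Theorem~6]{gcc} is $\mathcal{O}(\psi(\|u_{\rm enc}\|_{H^2}^2)\log_{1/p}^3(N)/N^3)$, where $\psi(t)=t+4t^2$. The next result improves it in the same form. It also covers large $d$ with small $N/K$, where the upper bounds in Theorems~\ref{th:one} and~\ref{th:two} are weak.

\begin{theorem}[Prescribed encoder]\label{th:curve}
Let $u\in H^2((-1,1);\R^d)$ satisfy $u(\alpha_k)=\x_k$ for all $k$. There are design points $\beta_1,\dots,\beta_N$, with repetitions allowed, and a linear decoder with the following property. With coded inputs $u(\beta_n)$, the expected loss for every $f\in\G_2$ is at most
\[
C_p\big(1+\psi(\|u\|_{H^2}^2)\big)\min\{K,N\}^{-4}p^{N/K}\ \le\ C_p'\big(1+\psi(\|u\|_{H^2}^2)\big)N^{-4}.
\]
The constants depend only on $p$.
\end{theorem}

Finally, one family of batches shows that coding is needed and that the dimension cannot be removed from Theorem~\ref{th:one}.

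\begin{proposition}\label{prop:simplex}
Let $s=2$ and $d=K$. Let $\x_k=h\mathbf e_k$, where $h=p^{N/4}/2$ and the $\mathbf e_k$ are the standard basis vectors. Then $W(\Lambda')\le p^N/4+e^{-\Lambda'}$ for all $\Lambda'$. Moreover, for an absolute constant $c>0$:
\begin{enumerate}
\item[(i)] Every scheme whose coded inputs all lie in $\X$ has expected loss at least $cK^{-1}p^{N/2+N/K}$ for some $f\in\G_2$.
\item[(ii)] If $N\le K/2$, then $J^\star\ge cK^{-1}p^{N/2}$.
\end{enumerate}
\end{proposition}

For fixed $K\ge3$, Theorem~\ref{th:one} gives $J^\star=\Theta(p^N)$ on these batches, which is exponentially smaller than the bound in (i). For $K=2N$, part (ii) gives $J^\star/W(\Lambda)\ge cp^{-d/4}/(2d)$. So the constant $C$ in Theorem~\ref{th:one} must be exponential in $d$ when $s=2$, and it must be unbounded as $p_0\to0$. Likewise, for fixed $p$ and large $K=2N$, an inequality $J^\star\le W(\Lambda-A)$ forces $A\ge\frac K4\ln(1/p)-\mathcal{O}(\log K)$. The shift in the upper bound of Theorem~\ref{th:two} is therefore optimal up to a factor $\mathcal{O}(\log K)$.

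\section{Worst-Case Straggler Setting}\label{sec:wc}

The analysis of Codes I and II uses independence between workers only through
\begin{equation}\label{eq:dep}
\Pr(\text{all workers in }\mathcal A\text{ straggle})\le\prod_{n\in\mathcal A}p_n\qquad(\mathcal A\subseteq[N]).
\end{equation}
This gives a guarantee for arbitrary straggler sets.

\begin{corollary}\label{cor:wc}
Let $S\le pN$ with $p\in(0,1)$. Suppose the master assigns the coded inputs by an independent, uniformly random permutation. For every fixed set of $S$ stragglers, the expected loss obeys the upper bounds of Theorems~\ref{th:one} and~\ref{th:two}, with $p_0=p$ and $\Lambda=N\ln(1/p)$.
\end{corollary}

Thus the expected loss vanishes even when a constant fraction of the workers straggle. Unlike the worst-case bound of~\cite{gcc}, this requires the straggler set to be chosen without knowledge of the master's randomness.

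\section{Proofs of the Main Results}\label{sec:proofs}

In the upper bounds, every error estimate for a component $g=f_j$ is proportional to $\|g\|_{C^s}$. We therefore take $\|g\|_{C^s}=1$. Summing the squared errors over $j$ gives the result for $f\in\G_s$.

\subsection{Proof of Theorem~\ref{th:one}: Upper Bound}
We use three lemmas. The first two also serve for Code II.

\begin{lemma}\label{lem:team}
Assume~\eqref{eq:dep}. For disjoint sets of teams $\mathcal I$ and $\mathcal J$, the probability that no team in $\mathcal I$ is alive and no team in $\mathcal J$ is complete is at most
\[
2^{-|\mathcal J|}\exp\Big(-\sum_{i\in\mathcal I}b_i-(1-\eta)\sum_{i\in\mathcal J}b_i\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:moment}
Let $s>1$, let $\nu$ be a finite measure, and let $0\le U\le V\le1$ be random variables with
\begin{equation}\label{eq:tail}
\Pr(U>t,\ V>\tau)\le\exp\big(-\eta\,\nu(B(\x,t))-(1-\eta)\,\nu(B(\x,\tau))\big)\qquad(0<t\le\tau<1).
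\end{equation}
Then $\E[U^2V^{2s-2}]\le3\cdot4^s\phi_\nu(\x)$.
\end{lemma}

\begin{lemma}\label{lem:uni}
In Code I, arbitrary values at any $M$ of the points $\cc(\ell/n_i)$ of a team have a unique polynomial interpolant $Q$ of degree at most $r$. There is $\kappa\ge1$, depending only on $d$, $r$, and the team sizes, such that $|Q(\y)|\le\kappa\max\{1,\|\y\|\}^r$ whenever these values lie in $[-1,1]$.
\end{lemma}

Let $\varepsilon:=W(\Lambda)^{1/2}\in(0,1]$, and define $\delta$ by $2^r\kappa\delta^{s-r}=\varepsilon$. Then $\delta\le1$. By~\eqref{eq:taylor}, every alive team satisfies
\begin{equation}\label{eq:value}
|a_i-g(\z_i)|\le\delta^{\min\{s,1\}}\le\varepsilon .
\end{equation}
For a complete team $j$, the polynomial $\y\mapsto(P_j-T_{\z_j})(\z_j+\delta\y)$ is at most $\delta^s$ in absolute value at the interpolation nodes. Lemma~\ref{lem:uni} gives
\begin{equation}\label{eq:jet}
|P_j-T_{\z_j}|\le\kappa(2/\delta)^r\delta^s=\varepsilon\qquad\text{on }B(\z_j,2).
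\end{equation}

Fix $\x\in\X$, and let $\zeta:=\sum_ib_i\delta_{\z_i}$. Apply Lemma~\ref{lem:team}, with $\mathcal I$ the teams sited in $B(\x,t)$ and $\mathcal J$ those sited in $B(\x,\tau)\setminus B(\x,t)$. This proves~\eqref{eq:tail} with $\nu=\zeta$.

Suppose $s\le1$. Then $P_j$ is constant, and the error is at most $U^s+\varepsilon$. Also $\Pr(U>t)\le e^{-\zeta(B(\x,t))}$ for $t<1$, so $\E[U^{2s}]\le\phi_\zeta(\x)$.

Suppose $s>1$ and $V<1$. The segment from $\x$ to $\z_i$ has length $U$ and lies in $B(\z_j,2V)$. By~\eqref{eq:value}, \eqref{eq:jet}, and~\eqref{eq:taylor},
\[
|\widehat g(\x)-g(\x)|\le|(g-T_{\z_j})(\x)-(g-T_{\z_j})(\z_i)|+3\varepsilon\le U(2V)^{s-1}+3\varepsilon .
\]
If $V=1$, the error is at most $U+\varepsilon$, so the final bound still holds. Lemma~\ref{lem:moment} now applies.

In both cases,
\[
\E|\widehat g(\x)-g(\x)|^2\le2\cdot16^s\phi_\zeta(\x)+18\varepsilon^2 .
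\]
Lemmas~\ref{lem:round} and~\ref{lem:basic}(i) give $\phi_\zeta(\x)\le4^se^b\phi_\xi(\x)$. Averaging over the batch bounds the loss by $(2\cdot64^se^b+18)W(\Lambda)$. By~\eqref{eq:par}, this is at most $CW(\Lambda)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:two}: Upper Bound}
If the argument of $W$ in the upper bound is negative, the claim is $J^\star\le1$. So assume it is nonnegative. For $s\le1$, Code I has loss at most $1280(4/p_0)^8W(\Lambda)$, and Lemma~\ref{lem:basic}(iii) gives the claim.

Now let $1<s\le2$. In Code II we have $b=\mathcal{O}(\ln(2K)\ln(2/p_0))$, so $\Lambda\ge5bK$ if $C_0$ is large enough. The following lemma controls the conditioning of the probes.

\begin{lemma}\label{lem:probe}
Let $\vv_1,\dots,\vv_n$ be independent uniform unit vectors in a Euclidean space of dimension $d'\in[K]$, where $n\ge10d'$. Then $\Gamma:=\min_{\|\w\|=1}\max_l|\langle\vv_l,\w\rangle|$ satisfies $\E[\Gamma^{-2}]\le17K^2$.
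\end{lemma}

\emph{Step 1: the readings.} Let $\varepsilon:=W(\Lambda-5bK)^{1/2}$. By~\eqref{eq:taylor},
\[
\Big|g(\z_i+\delta\cc_i(\beta))-g(\z_i)-\frac\delta M\sum_{q=1}^{M-1}\beta^q\langle\nabla g(\z_i),\vv_q\rangle\Big|\le\delta^s .
\]
Only finitely many Vandermonde matrices occur in the decoder, and all are invertible. Hence each reading has error at most $\kappa'\delta^{s-1}$, where $\kappa'$ depends only on $M$ and the team sizes. Choose $\delta\le\varepsilon$ so that $\kappa'\delta^{s-1}\le\varepsilon$. Then~\eqref{eq:value} also holds.

\emph{Step 2: the decoding error.} Fix $\x\in\X$. Suppose $V<1$, and let $\C=\C(\x,V)$. Let $\Gamma\le1$ be the quantity of Lemma~\ref{lem:probe} for the probes used by the decoder, in the space $E(\C)$. Set $\Gamma=1$ if that space is trivial.

Let $\w^*$ be the orthogonal projection of $\nabla g(\x)$ onto $E(\C)$. By~\eqref{eq:cluster}, the gradient at any site in $\C$ differs from $\nabla g(\x)$ by at most $(KV)^{s-1}\le KV^{s-1}$. So $\w^*$ fits all the readings used to within $KV^{s-1}+\varepsilon$, and hence so does $\widehat\w$. It follows that
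\[
\|\widehat\w-\w^*\|\le2\Gamma^{-1}(KV^{s-1}+\varepsilon).
\]
The vector $\x-\z_i$ lies in $E(\C)$ and has norm at most $KU$. Therefore
\begin{align}
|\widehat g(\x)-g(\x)|
&\le\varepsilon+|g(\z_i)-g(\x)-\langle\nabla g(\x),\z_i-\x\rangle|+KU\|\widehat\w-\w^*\|\nonumber\\
&\le3K^2\Gamma^{-1}(UV^{s-1}+\varepsilon),\label{eq:err2}
\end{align}
where the middle term was bounded by $(KU)^s\le K^2UV^{s-1}$. If $V=1$, the error is at most $KU+\varepsilon$, so~\eqref{eq:err2} holds with $\Gamma:=1$.

The set $\F$ determines $U$, $V$, and which probes are used, and it is independent of the probes. When $V<1$, at least $20|\C|\ge10\dim E(\C)$ probes are used, by~\eqref{eq:dim}. Lemma~\ref{lem:probe} gives $\E[\Gamma^{-2}\mid\F]\le17K^2$. Thus
\begin{equation}\label{eq:err3}
\E|\widehat g(\x)-g(\x)|^2\le306K^6\big(\E[U^2V^{2s-2}]+\varepsilon^2\big).
\end{equation}

\emph{Step 3: the joint tail.} Let $\zeta:=\sum_ib_i\delta_{\z_i}$, summed over the assigned teams. Fix $0<t\le\tau<1$, and now put $\C:=\C(\x,\tau)$. Let $\mathcal I$ be the teams sited in $\C(\x,t)$, and let $\mathcal J_0$ be the other teams sited in $\C$.

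If $U>t$ and $V>\tau$, then no team in $\mathcal I$ is alive, and the complete teams of $\mathcal J_0$ form a set $\mathcal A$ with $|\mathcal A|<|\C|$. Apply Lemma~\ref{lem:team} to $\mathcal I$ and $\mathcal J_0\setminus\mathcal A$, and sum over the at most $2^{|\mathcal J_0|}$ choices of $\mathcal A$. This gives
\[
\Pr(U>t,\ V>\tau)\le(2e^b)^{|\C|}\exp\big(-\eta\,\zeta(\C(\x,t))-(1-\eta)\,\zeta(\C)\big).
\]
By the assignment of teams and~\eqref{eq:cluster},
\[
\zeta(\C(\x,t))\ge\xi(B(\x,t)),\qquad\zeta(\C)\ge\xi(B(\x,\tau))+3b|\C| .
\]
Since $3b(1-\eta)=9b/4\ge b+\ln2$, the prefactor is absorbed. So~\eqref{eq:tail} holds with $\nu=\xi$.

Lemma~\ref{lem:moment} now gives $\E[U^2V^{2s-2}]\le48\phi_\xi(\x)$. Averaging~\eqref{eq:err3} over the batch and using Lemma~\ref{lem:basic}(iii), we bound the loss by
\[
15000K^6\,W(\Lambda-5bK)\le W\big(\Lambda-5bK-K\ln(15000K^6)\big).
\]
For a large enough absolute constant $C_0$, the total shift is at most $C_0K\ln(2K)\ln(2/p_0)$. In particular, the last argument is nonnegative, as Lemma~\ref{lem:basic}(iii) requires.\hfill$\square$

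\subsection{Proof of Theorems~\ref{th:one} and~\ref{th:two}: Lower Bounds}
Fix any scheme, and let $R$ be the supremum of its expected loss over $\G_s$. Define its mean allocation
\[
\bar\xi:=\E_\omega\sum_n\lambda_n\delta_{\widetilde\x_n},
\]
a measure of mass $\Lambda$. We hide bumps in balls from which no result is likely to return. Since $\Phi$ sums over all scales, many scales must be used at once. For integer $s$, however, a sum of bumps at all scales need not have bounded $C^s$ norm. We therefore place smaller bumps only where the larger ones are flat.

Call a finite family of balls of radii in $(0,1]$ \emph{nested} if any two members are disjoint, or one lies in the ball with the same center as the other and half its radius.

\begin{lemma}\label{lem:bumps}
For every nested family $\{B(\z_l,\rho_l)\}$,
\[
\frac1K\sum_{k=1}^K\ \sum_{l:\,\x_k\in B(\z_l,\rho_l/2)}\rho_l^{2s}e^{-\bar\xi(B(\z_l,\rho_l))}\le C_sR .
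\]
\end{lemma}

Put $b_*:=\ln(2\cdot50^{2s})$. Let $\zeta$ be a measure with support $\Z\subseteq\X$, possibly empty, in which every atom has mass at least $b_*$. Define $D(\x):=\min\{1,\dist(\x,\Z)\}$. For nonempty $\Y\subseteq\Z$, let
\[
\gap(\Y):=\min\{1,\dist(\Y,\Z\setminus\Y)\}.
\]
Call $\Y$ an \emph{island} if $\diam\Y\le\gap(\Y)/20$. For each island, fix $\z_\Y\in\Y$ and put $\rho_\Y:=\gap(\Y)/5$. The next lemma shows that the islands and $D$ account for the whole cost.

\begin{lemma}\label{lem:island}
The balls $B(\z_\Y,\rho_\Y)$ of the islands form a nested family. For every $\x$,
\[
\phi_\zeta(\x)\le C_s\Big(D(\x)^{2s}+\sum_{\Y:\,\x\in B(\z_\Y,\rho_\Y/2)}\rho_\Y^{2s}e^{-\zeta(\Y)}\Big).
\]
\end{lemma}

Suppose in addition that
\begin{equation}\label{eq:dom}
\bar\xi(B(\x,t))\le\zeta(B(\x,4t))+b_*\qquad(\x\in\X,\ t\ge0).
\end{equation}
Since $4\rho_\Y<\gap(\Y)$, this gives $\bar\xi(B(\z_\Y,\rho_\Y))\le\zeta(\Y)+b_*$. Lemmas~\ref{lem:bumps} and~\ref{lem:island} then yield
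\begin{equation}\label{eq:core}
\Phi(\zeta)\le C_s\Big(R+\frac1K\sum_{k=1}^KD(\x_k)^{2s}\Big).
\end{equation}
We apply~\eqref{eq:core} to two choices of $\zeta$. Let $\xi'$ be the image of $\bar\xi$ under a nearest-point map onto $\X$.

\emph{Theorem~\ref{th:two}.} Take $\zeta:=\xi'+b_*\sum_{\x\in\X}\delta_\x$. Lemma~\ref{lem:basic}(ii) gives~\eqref{eq:dom}, and $D$ vanishes on $\X$. Hence $W(\Lambda+b_*K)\le\Phi(\zeta)\le C_sR$, where we may assume $C_s\ge1$. By Lemma~\ref{lem:basic}(iii), $R\ge W(\Lambda+(b_*+\ln C_s)K)$.

\emph{Theorem~\ref{th:one}.} Obtain $\zeta$ from $\xi'$ by Lemma~\ref{lem:round}, using $\lfloor\Lambda/b_*\rfloor$ pieces of mass $b_*$. Together with Lemma~\ref{lem:basic}(ii), this gives~\eqref{eq:dom}. The mass of $\zeta$ is at most $\Lambda$, so $W(\Lambda)\le\Phi(\zeta)$. It remains to bound the sum in~\eqref{eq:core}.

Go through the points $\x\in\X$ with $D(\x)>0$ in nonincreasing order of $D$. Select $\x$ unless it lies in $B(\y,D(\y)/10)$ for a previously selected $\y$. Each of these points then lies in $B(\y,D(\y)/10)$ for some selected $\y$ with $D(\y)\ge D(\x)$. For selected $\y$, put $B_\y:=B(\y,D(\y)/5)$. By~\eqref{eq:dom}, $\bar\xi(B_\y)\le b_*$.

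Suppose $B_\y$ meets $B_{\y'}$, where $\y'$ was selected earlier. Then $\|\y-\y'\|\le(D(\y)+D(\y'))/5$. Since $D$ is $1$-Lipschitz, $D(\y')\le\frac32D(\y)$, and so $\|\y-\y'\|\le D(\y)/2$. All such points $\y'$, together with $\y$, are pairwise more than $D(\y)/10$ apart. Comparing volumes of balls of radius $D(\y)/20$ shows that there are at most $11^d$ of them, including $\y$.

Greedy coloring therefore splits the selected balls into at most $11^d$ families of disjoint balls. Applying Lemma~\ref{lem:bumps} to each family and summing gives
\[
5^{-2s}e^{-b_*}\frac1K\sum_{k=1}^KD(\x_k)^{2s}\le11^dC_sR .
\]
With~\eqref{eq:core}, this proves $W(\Lambda)\le C_s11^dR$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:fixed}}
Write $\xi_k=\xi(\{\x_k\})$. For $t<\Delta_k$, the ball $B(\x_k,t)$ contains one input. For $\Delta_k\le t<1$, it contains at least two. Hence
\[
\Delta_k^{2s}e^{-\xi_k}\le\phi_\xi(\x_k)\le\Delta_k^{2s}e^{-\xi_k}+e^{-2\min_l\xi_l}.
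\]
The AM--GM inequality gives $W(\Lambda)\ge\bar\Delta^{2s}e^{-\Lambda/K}$. For large $\Lambda$, the allocation $\xi_k=\Lambda/K+2s\ln(\Delta_k/\bar\Delta)$ is feasible and has cost $(1+o(1))\bar\Delta^{2s}e^{-\Lambda/K}$. Apply Theorem~\ref{th:one}.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:worst}}
Let $n:=\min\{K,N\}$ and $\lambda:=\ln(1/p)$. Spread mass $n\lambda$ uniformly over $B(\mathbf0,2)$, and put mass $(N-n)\lambda/K$ on each $\x_k$. The resulting measure $\xi$ satisfies
\[
\xi(B(\x_k,t))\ge n\lambda(t/2)^d+\lambda(N/K-1)\qquad(t\le1).
\]
Integration gives $\Phi(\xi)=\mathcal{O}(n^{-2s/d}p^{N/K})$. By Lemma~\ref{lem:basic}(i) and (ii), $W(\Lambda)\le4^s\Phi(\xi)$.

Conversely, by volume, a maximal $n^{-1/d}$-separated subset of the unit ball has at least $n$ points. Form a batch from $n$ of them, each repeated at least $\lfloor K/n\rfloor\ge K/(2n)$ times. Convexity of the exponential gives
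\[
W(\Lambda)\ge\tfrac12n^{-2s/d}p^{N/n}\ge\tfrac p2\,n^{-2s/d}p^{N/K}.
\]
Apply Theorem~\ref{th:one}.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:curve}}
We combine replication with the classical equidistribution of spline knots~\cite{deboor}. Let $w:=\|u'\|^2+\|u''\|$ and $G:=g\circ u$. Then $G'$ is absolutely continuous, and $|G''|\le w$ almost everywhere. With all integrals over $(-1,1)$,
\[
\sup\|u'\|^2\le\tfrac12\int\|u'\|^2+2\int\|u'\|\,\|u''\|\le\tfrac32\|u\|_{H^2}^2 .
\]
It follows that $\Psi:=\int(1+w^2)\le2(1+\psi(\|u\|_{H^2}^2))$.

Let $\nu$ be the probability measure with density $\frac14+\frac{1+w^2}{2\Psi}$, and let $n:=\min\{K,N\}$. Place $n$ \emph{grid} workers at the $i/(n+1)$-quantiles of $\nu$, for $i\in[n]$. Place $\lfloor(N-n)/K\rfloor\ge N/K-2$ further workers at each $\alpha_k$, and ignore the rest.

If one of the further workers at $\alpha_k$ responds, output its value. Otherwise, order the grid points by the $\nu$-measure of the interval between them and $\alpha_k$. For the $j$-th point this measure is at most $j/(n+1)$. Evaluate at $\alpha_k$ the affine function through the first two returned values in this order. Output zero if there are fewer than two.

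Extend the ordered responses to an infinite i.i.d.\ sequence, and let $T$ be the position of the second response. Its fourth moment is finite and depends only on $p$. If $T\le n$, let $I$ be the smallest interval containing $\alpha_k$ and the two chosen points. Then $\nu(I)\le2T/n$. By Rolle's theorem, the derivative of the interpolation error vanishes somewhere in $I$. Writing $|I|$ for the length, the squared error is thus at most
\[
\Big(|I|\int_Iw\Big)^2\le|I|^3\int_Iw^2\le128\Psi\,\nu(I)^4\le2048\Psi\,(T/n)^4 .
\]
If $T>n$, the squared error is at most $1$, so the final bound still holds. By independence, the expected squared error is at most $2048\Psi\,\E[T^4]\,n^{-4}p^{N/K-2}$. The second inequality of the theorem holds because $y^4p^y$ is bounded for $y\ge0$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:simplex}}
The inputs are at mutual distance $\sqrt2h$. For $\Lambda'\ge0$, placing all mass on one input gives $W(\Lambda')\le4h^4+e^{-\Lambda'}$. For $\Lambda'<0$, this bound is trivial.

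(i) Some $\x_k$ is sent to at most $N/K$ workers in expectation. By Jensen's inequality, none of them responds with probability at least $p^{N/K}$. On this event, the functions $\y\mapsto\pm\sin(y_k)$ produce identical results. Both have $C^2$ norm $1$, and one of them has expected loss at least $K^{-1}\sin^2(h)\,p^{N/K}$.

(ii) Let $\chi$ be the cutoff in the proof of Lemma~\ref{lem:bumps}. Take $g(\y)=c'\chi(\y)\langle\w,\y\rangle$, where $\w$ is a uniform unit vector. An absolute constant $c'>0$ ensures $\|g\|_{C^2}\le1$. Given $\omega$, let $\w^\perp$ be the component of $\w$ orthogonal to all coded inputs. The results depend on $\w$ only through $\w-\w^\perp$, given which $\w^\perp$ has mean zero. Also $\E\|\w^\perp\|^2\ge1-N/K\ge1/2$. Since $\chi(\x_k)=1$, the loss averaged over $\w$ is at least $(c'h)^2/(2K)$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:wc}}
After the permutation, the lost coded inputs form a uniformly random $S$-subset, independent of the probes. It contains a given set of size $a$ with probability $\binom Sa/\binom Na\le p^a$. Thus~\eqref{eq:dep} holds, and both upper-bound proofs apply.\hfill$\square$

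\section{Conclusion and Future Directions}\label{sec:concl}
Under independent stragglers, one convex program describes the optimal loss of general coded computing on every batch, and its solution says where to place the workers. Three questions remain.
\begin{itemize}
\item \textbf{The logarithmic gap:} For $s=2$, the shift needed in the upper bound of Theorem~\ref{th:two} is between $\Omega(K)$ and $\mathcal{O}(K\log K)$. We do not know its exact order.
\item \textbf{Higher smoothness:} The dimension-free lower bound holds for every $s$, but Code II is limited to $s\le2$.
\item \textbf{Practical codes:} Our constants are large, and we have run no experiments. The optimal loss with finite-precision results remains to be determined.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{lcc} Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and A. S. Avestimehr, ``Lagrange coded computing: Optimal design for resiliency, security, and privacy,'' in \emph{Proc. AISTATS}, 2019.
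\bibitem{bacc} T. Jahani-Nezhad and M. A. Maddah-Ali, ``Berrut approximated coded computing: Straggler resistance beyond polynomial computing,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~45, no.~1, pp.~111--122, 2023.
\bibitem{gcc} P. Moradi, B. Tahmasebi, and M. A. Maddah-Ali, ``Learning-theoretic foundation for general coded computing: The straggler setting,'' arXiv:2608.28910, 2026.
\bibitem{letcc} P. Moradi, B. Tahmasebi, and M. A. Maddah-Ali, ``Coded computing for resilient distributed computing: A learning-theoretic framework,'' in \emph{Proc. NeurIPS}, 2024.
\bibitem{prob} P. Moradi and M. A. Maddah-Ali, ``General coded computing in a probabilistic straggler regime,'' arXiv:2502.00645, 2025.
\bibitem{bscc} R. Borah, J. Harshan, and V. Lalitha, ``Basis-spline assisted coded computing: Strategies and error bounds,'' arXiv:2601.10616, 2026.
\bibitem{manifold} P. Moradi and M. A. Maddah-Ali, ``Manifold-aware general coded computing for straggler-resilient distributed computing,'' arXiv:2609.00552, 2026.
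\bibitem{ks} D. Krieg and M. Sonnleitner, ``Random points are optimal for the approximation of Sobolev functions,'' arXiv:2009.11275, 2020.
\bibitem{kns} D. Krieg, E. Novak, and M. Sonnleitner, ``Recovery of Sobolev functions restricted to iid sampling,'' \emph{Math. Comp.}, vol.~91, pp.~2715--2738, 2022.
\bibitem{faulty} E. Fox, H. Huang, and B. Raichel, ``Clustering with faulty centers,'' \emph{Comput. Geom.}, vol.~117, art.~102052, 2024.
\bibitem{chen} X. Chen, B. Fain, L. Lyu, and K. Munagala, ``Proportionally fair clustering,'' arXiv:1905.03674, 2019.
\bibitem{aziz} H. Aziz, B. E. Lee, S. Morota Chu, and J. Vollen, ``Proportionally representative clustering,'' arXiv:2304.13917, 2023.
\bibitem{novak} E. Novak, \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Springer, 1988.
\bibitem{deboor} C. de Boor, \emph{A Practical Guide to Splines}. Springer, 1978.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
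\end{thebibliography}

\appendices
\section{Proof of Lemmas}

\subsection{Proof of Lemma~\ref{lem:basic}}
(i) A change of variables gives
\[
\phi_\zeta(\x)=a^{2s}\int_0^{1/a}2s\,t^{2s-1}e^{-\zeta(B(\x,at))}\,dt\le a^{2s}e^b\phi_\xi(\x).
\]
(ii) Since $\x\in\X$, the map moves each point of $B(\x,t)$ by at most $t$.

(iii) Adding mass never increases $\Phi$, and every ball has mass between $0$ and $\Lambda$. Adding mass $c$ at each $\x_k$ multiplies each $\phi_\xi(\x_k)$ by at most $e^{-c}$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:round}}
We use a weighted form of the procedures in~\cite{chen,aziz}. Put $\xi^{(0)}:=\xi$. At step $i$, choose a ball $B(\z_i,\rho_i)$ with $\z_i\in\X$ and the smallest possible radius $\rho_i\ge0$, subject to $\xi^{(i-1)}(B(\z_i,\rho_i))\ge b_i$. Such a ball exists because $\sum_ib_i\le\Lambda$. Choose a measure $\nu_i\le\xi^{(i-1)}$ of mass $b_i$ supported in it, and put $\xi^{(i)}:=\xi^{(i-1)}-\nu_i$.

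Fix $B=B(\x,t)$ with $\x\in\X$. Let $j\ge0$ be the first index with $\xi^{(j)}(B)<b$. It exists because the final total mass is below $b$. For $i\le j$, the ball $B$ was eligible at step $i$, so $\rho_i\le t$. If also $\nu_i(B)>0$, then $\|\z_i-\x\|\le2t$. Therefore
\[
\xi(B)-b\le\sum_{i\le j}\nu_i(B)\le\zeta(B(\x,2t)),
\]
as claimed.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:team}}
Let $Y_n$ be the indicator that worker $n$ straggles, and let $\mathcal T_i$ be the set of workers in team $i$. The indicator of the event is at most
\[
\prod_{i\in\mathcal I}\prod_{n\in\mathcal T_i}Y_n\ \cdot\ \prod_{i\in\mathcal J}\Big(\theta^{1-M}\prod_{n\in\mathcal T_i}\big(\theta+(1-\theta)Y_n\big)\Big).
\]
This is a multilinear polynomial with nonnegative coefficients. By~\eqref{eq:dep}, its expectation is at most its value at $Y_n=p_n$. Since $\theta\le\eta p_n/2$ and $1-p_n\le\lambda_n$,
\[
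\theta+(1-\theta)p_n\le p_n(1+\eta\lambda_n/2)\le e^{-(1-\eta/2)\lambda_n}.
\]
Also $\theta^{1-M}=\theta e^{\eta b/4}\le\frac12e^{\eta b_i/2}$. Multiplying these bounds proves the lemma.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:moment}}
For $i\ge1$, put $t_i:=2^{-i}$ and $w_i:=t_i^{2s}e^{-\nu(B(\x,t_i))}$. If $U>0$, there are $i\ge j\ge1$ with $t_i<U\le2t_i$ and $t_j<V\le2t_j$. Hence
\begin{align*}
\E[U^2V^{2s-2}]&\le4^s\sum_{i\ge j\ge1}t_i^2t_j^{2s-2}\Pr(U>t_i,\ V>t_j)\\
&\overset{\rm(a)}\le4^s\sum_{i\ge j\ge1}(t_i/t_j)^{2-2s\eta}\,w_i^\eta w_j^{1-\eta}\\
&\overset{\rm(b)}\le4^s\sum_{i\ge j\ge1}2^{-(i-j)}\big(\eta w_i+(1-\eta)w_j\big)\le2\cdot4^s\sum_{i\ge1}w_i .
\end{align*}
Step (a) is~\eqref{eq:tail}. Step (b) uses $2s\eta\le1$ and the weighted AM--GM inequality. The part of the integral $\phi_\nu(\x)$ over $[t_i/2,t_i]$ is at least $(1-4^{-s})w_i\ge\frac34w_i$. So $\sum_iw_i\le\frac43\phi_\nu(\x)$.\hfill$\square$

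\subsection{Proof of Lemma~\ref{lem:uni}}
The curve $\cc$ is the classical Kronecker substitution. By uniqueness of expansions in base $r+1$, it sends distinct monomials of degree at most $r$ to nonzero multiples of distinct powers of $\beta$. (For $r=0$, there is only one monomial.) Thus, if $Q\ne0$ has degree at most $r$, then $Q\circ\cc$ is a nonzero polynomial with at most $M$ terms. By Descartes' rule of signs, it has at most $M-1$ positive roots.

Evaluation at any $M$ of a team's points is therefore injective, and hence bijective. For each such set of points, add the absolute values of all coefficients of its Lagrange basis polynomials. Any $\kappa\ge1$ that bounds these finitely many sums has the required property.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:probe}}
We use a standard net argument~\cite{vershynin}. For a fixed unit vector $\w$ and $0<y<1$,
\[
\Pr(|\langle\vv_1,\w\rangle|\le y)\le y\sqrt{d'} .
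\]
Indeed, the probability is $0$ for $d'=1$ and $\frac2\pi\arcsin y$ for $d'=2$. For $d'\ge3$, the inner product has density at most $\sqrt{d'/(2\pi)}$.

Let $0<a\le1/(4K)$. The unit sphere has an $a$-net of size at most $(3/a)^{d'}\le a^{-2d'}$. If $\Gamma\le a$, some net point $\w$ satisfies $|\langle\vv_l,\w\rangle|\le2a$ for all $l$. Since $2a\sqrt{d'}\le\sqrt a$,
\[
\Pr(\Gamma\le a)\le a^{-2d'}a^{n/2}\le a^3 .
\]
Hence $\E[\Gamma^{-2}]\le16K^2+\int_{16K^2}^\infty y^{-3/2}\,dy\le17K^2$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:bumps}}
Fix a smooth $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Put $\chi(\y):=\chi_0(\|\y\|^2)$. By the chain rule, each $\|D^i\chi\|$ is bounded independently of $d$. For signs $\sigma_l\in\{-1,1\}$, define
\[
g_l(\y):=\rho_l^s\,\chi\big((\y-\z_l)/\rho_l\big),\qquad G_\sigma:=\sum_l\sigma_lg_l .
\]

We first show that $\|G_\sigma\|_{C^s}\le A_s$, where $A_s$ depends only on $s$. Among the balls containing a given point, successive radii decrease by a factor of at least $2$. Hence $|G_\sigma|\le\sum_{j\ge0}2^{-js}$. All derivatives of $g_l$ of positive order vanish outside the open annulus $\rho_l/2<\|\y-\z_l\|<\rho_l$. These annuli are pairwise disjoint, so $\|D^iG_\sigma\|\le C_s$ for $1\le i\le s$.

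If $s$ is an integer, the case $i=s$ is the required Lipschitz bound on $D^rG_\sigma$. Otherwise, let $\gamma:=s-r\in(0,1)$ and $t:=\|\y-\y'\|$. Then
\[
\|D^rg_l(\y)-D^rg_l(\y')\|\le C_s\min\{\rho_l^\gamma,\ t\rho_l^{\gamma-1}\},
\]
and only balls containing $\y$ or $\y'$ contribute. Use the first bound when $\rho_l\le t$ and the second when $\rho_l>t$. Both sums are dominated by geometric series, and their total is at most $C_st^\gamma$.

Now choose the signs independently and uniformly, and let $f:=(G_\sigma/A_s,0,\dots,0)\in\G_s$. Given $\omega$ and $\F$, call $l$ \emph{hidden} if no responding worker has its input in $B(\z_l,\rho_l)$. The results do not depend on the hidden signs. Conditioned also on the other signs, the estimate is fixed, while $f_1(\x_k)$ has variance $A_s^{-2}\sum_{l\text{ hidden}}g_l(\x_k)^2$. By Jensen's inequality,
\[
\Pr(l\text{ is hidden})=\E_\omega\exp\Big(-\sum_{n:\,\widetilde\x_n\in B(\z_l,\rho_l)}\lambda_n\Big)\ge e^{-\bar\xi(B(\z_l,\rho_l))}.
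\]
Finally, $g_l=\rho_l^s$ on $B(\z_l,\rho_l/2)$, and $R$ is at least the loss averaged over the signs. This proves the lemma with $C_s=A_s^2$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:island}}
Let $\Y\ne\Y'$ be islands. If they are disjoint, then
\[
\|\z_\Y-\z_{\Y'}\|\ge\max\{\gap(\Y),\gap(\Y')\}>\rho_\Y+\rho_{\Y'},
\]
so their balls are disjoint. If they intersect, assume $\diam\Y'\le\diam\Y$. Every point of $\Y'$ is at distance less than $\gap(\Y)$ from $\Y$, so $\Y'\subsetneq\Y$. Then $\gap(\Y')\le\diam\Y$, and
\[
\|\z_{\Y'}-\z_\Y\|+\rho_{\Y'}\le\tfrac65\diam\Y\le\tfrac3{50}\gap(\Y)\le\rho_\Y/2 .
\]
Thus the family is nested.

For the inequality, put $t_j:=50^{-j}$ and $w_j:=t_j^{2s}e^{-\zeta(B(\x,t_j))}$ for $j\ge0$. Let $\Sigma:=\sum_jw_j<\infty$. Splitting the integral at the points $t_j$ gives $\phi_\zeta(\x)\le50^{2s}\Sigma$. We divide the indices into three types.

\emph{Type 1: $B(\x,t_j)$ does not meet $\Z$.} Then $t_j\le D(\x)$. These indices contribute at most $D(\x)^{2s}/(1-50^{-2s})$ to $\Sigma$.

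\emph{Type 2: $B(\x,t_j)\setminus B(\x,t_{j+1})$ meets $\Z$.} This annulus has mass at least $b_*$, so $w_j\le50^{2s}e^{-b_*}w_{j+1}=w_{j+1}/2$. These indices contribute at most $\Sigma/2$.

\emph{Type 3: all other indices.} Here $\Y:=\Z\cap B(\x,t_j)$ is nonempty and lies in $B(\x,t_j/50)$. Therefore $\diam\Y\le2t_j/50$ and $\gap(\Y)\ge49t_j/50$, so $\Y$ is an island. Moreover,
\[
\|\x-\z_\Y\|\le t_j/50\le\rho_\Y/2,\qquad t_j\le6\rho_\Y,\qquad w_j=t_j^{2s}e^{-\zeta(\Y)}.
\]
The indices that produce a given island $\Y$ thus contribute at most $(6\rho_\Y)^{2s}e^{-\zeta(\Y)}/(1-50^{-2s})$.

Adding the three contributions and subtracting $\Sigma/2$ from both sides proves the lemma.\hfill$\square$

\end{document}
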